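\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\SO}{\operatorname{SO}}
\newcommand{\SE}{\operatorname{SE}}
\newcommand{\SL}{\operatorname{SL}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\Un}{\operatorname{U}}
\newcommand{\SU}{\operatorname{SU}}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\corank}{\operatorname{corank}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Rank Loss of Globally Convergent Continuous Observers without Feedthrough for Systems on Real Matrix Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
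\maketitle

\begin{abstract}
An observer for a kinematic system on a connected closed matrix group can be made globally convergent by letting its estimate leave the group. We study how degenerate the estimate must then become, assuming that it is continuous, starts independently of the true state, and converges uniformly on compact sets of initial states. The least worst-case loss of rank is a topological invariant of the embedded group, and a globally exponentially convergent observer attains it for bounded motions. On $\SO(3)$, the estimate must reach rank at most one for some initial attitude. On $\SO(n)$, the unavoidable loss is at most $\lceil n/2\rceil$ but tends to infinity with $n$, as does the unavoidable Frobenius distance from the group. The proof uses Carlsson's solution of the Segal conjecture and gives no growth rate. In contrast, every such group has a block diagonal embedding in which a loss of two suffices. An explicit optimal observer is given for $\SE(3)$.
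\end{abstract}

\section{Introduction}
Let $G\subset\GL(n)$ be a connected closed group of real matrices with Lie algebra $\mathfrak g$, and let
\begin{equation}\label{system}
\dot g=g\xi,\qquad \xi_{\rm m}=\xi+b,
\end{equation}
where $g\in G$, $\xi\in\mathfrak g$, and $b\in\mathfrak g$ is an unknown constant. The measurements are $\xi_{\rm m}$ and one of the matrices
\[
A=Fg,\qquad A=g^{-1}F,
\]
with $F$ known and invertible. Chang \cite{Ch19} obtained globally exponentially convergent continuous observers for $(A,b)$ by letting the estimate $\bar A$ range over $\R^{n\times n}$. To recover a pose, he inverts $\bar A$ or takes a polar factor, and in his simulations the resulting estimate remains near $G$. Both operations break down at singular matrices. This paper asks how far a better design could keep the estimate away from matrices of low rank, and how close to $G$.

Earlier work is as follows. Observers in the ambient space were given for $\SO(3)$ in \cite{MaSa16,ChLe18}. Shanbhag and Chang \cite{ShCh24} removed the need in \cite{Ch19} to know bounds on the velocity and the bias. The convergence theorems of these papers do not restrict the rank of the transient estimate. The known limitation is the topological obstruction of Bhat and Bernstein \cite{BhBe00}. Its argument shows that the estimate cannot stay in a set that retracts onto a noncontractible $G$. On $\SO(n)$, the polar and nearest-point retractions then force a loss of rank of one and an excursion to distance $\sqrt2$, whatever the value of $n$.

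We go beyond these bounds. For observers satisfying Assumption \ref{as:obs} below, the least worst-case loss of rank is an integer $c(G)$ with the following properties.
\begin{itemize}
\item It is at least two exactly when a maximal compact subgroup of $G$ is nonabelian. It equals two for $\SO(3)$, $\SE(3)$ and $\SL(3)$.
\item It never exceeds $\lceil n/2\rceil$, but it tends to infinity along $\SO(n)$, $\SE(n)$ and $\SL(n)$. For large $n$, the least worst-case distance of the estimate from $\SO(n)$ is exactly $\sqrt{c(\SO(n))}$.
\item It falls to two or zero when $g$ is replaced by $\diag(g,\dots,g)$ with a suitable number of blocks.
\end{itemize}
The unboundedness is the main result. We have not found it in the literature on observers or on topology.

The tools are borrowed. Degeneracy of families of matrices is classically detected by characteristic classes \cite{Po71,Ko70}, and the lower bound of two is an instance of that method. Borsuk--Ulam theorems were derived from Carlsson's theorem \cite{Ca84} by Bartsch \cite{Ba92}. Dol'nikov and Karasev \cite{DoKa11} applied such a theorem to fields of quadratic forms on Grassmannians, and theirs is the argument closest to ours. It has a fixed number of equations, whereas the number of equations for a kernel grows with $n$. We therefore use an obstruction that survives the addition of variables and equations.

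Section \ref{sec:main} states the results, Section \ref{sec:example} treats $\SE(3)$, and Section \ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Main Results}\label{sec:main}
We write $\|\cdot\|$ for the Frobenius norm, $\dist$ for the associated distance, and $\sigma_1\ge\dots\ge\sigma_n$ for singular values. The corank of a square matrix is the dimension of its kernel. Put
\[
W_c=\{X\in\R^{n\times n}\mid \corank X\le c\}.
\]
A \emph{null-homotopy of $G$ in $W_c$} is a continuous map $H:[0,1]\times G\to W_c$ such that $H(0,\cdot)$ is constant and $H(1,g)=g$. Let $c(G)$ be the least $c$ for which one exists.

Let $K$ be a maximal compact subgroup of $G$. It is connected and is a deformation retract of $G$ \cite{Iw49}, so $c(G)=c(K)$. Conjugation preserves rank. Hence we may take $K\subset\SO(n)$ when computing $c(G)$.

\subsection{The Least Rank Loss}
The trajectories of \eqref{system} are $g(t)=g_0\gamma(t)$, where $\dot\gamma=\gamma\xi$ and $\gamma(0)=I$. The first assumption is the boundedness hypothesis of \cite{Ch19}. It holds, for example, for a body at rest.

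\begin{assumption}\label{as:motion}
The velocity $\xi$ is continuous, $\|\xi(t)\|\le B_\xi$ and $\|b\|\le B_b$ with known $B_\xi$ and $B_b$, and both $\gamma(t)$ and $\gamma(t)^{-1}$ are bounded on $[0,\infty)$.
\end{assumption}

Fix $\xi(\cdot)$, $b$, an observer, and its initial state. Denote by $\bar g(t,g_0)\in\R^{n\times n}$ its estimate when the true initial state is $g_0$.

\begin{assumption}\label{as:obs}
The estimate has the following properties.
\begin{enumerate}
\item[(a)] It is continuous on $[0,\infty)\times G$.
\item[(b)] Its initial value $\bar g(0,g_0)$ does not depend on $g_0$.
\item[(c)] As $t\to\infty$, $\|\bar g(t,g_0)-g_0\gamma(t)\|\to0$ uniformly for $g_0$ in compact sets.
\end{enumerate}
\end{assumption}

No dimension, structure or convergence rate is prescribed. Parts (a) and (b) hold for every observer without feedthrough,
\[
\dot z=f(t,z,A,\xi_{\rm m}),\qquad \bar g=h(t,z),
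\]
with $f$ and $h$ continuous, $f$ locally Lipschitz in $z$, and solutions defined for all $t\ge0$. Observer I of \cite{Ch19}, with $\bar g=F^{-1}\bar A$, satisfies all three parts.

For the matching design, put $j(g)=\diag(g,1/\det g)$ and $j_*\xi=\diag(\xi,-\operatorname{tr}\xi)$. The matrix $J=j(g)$ can be computed from $A$. We apply Observer I of \cite{Ch19} to the group $j(G)$ and add an output map $P$:
\begin{subequations}\label{observer}
\begin{align}
\dot X&=X\,j_*\xi_{\rm m}-J\,j_*\bar b+k_P(J-X),\\
j_*\dot{\bar b}&=-k_I\,\pi\big(J^T(J-X)\big),\\
\bar g&=P(X).
\end{align}
\end{subequations}
Here $X\in\R^{(n+1)\times(n+1)}$, $\bar b\in\mathfrak g$, and $\pi$ is the orthogonal projection onto $j_*\mathfrak g$. The gains satisfy $k_P>\sqrt{n+1}\,(B_\xi+B_b)$ and $k_I>0$.

\begin{theorem}\label{thm:least}
Let Assumption \ref{as:motion} hold.
\begin{enumerate}
\item For every observer satisfying Assumption \ref{as:obs}, there are $g_0\in K$ and $t\ge0$ with $\corank\bar g(t,g_0)\ge c(G)$.
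\item There is a continuous map $P$, depending only on $G$, with $\corank P(X)\le c(G)$ for all $X$, such that every solution of \eqref{observer} satisfies
\begin{multline}\label{ges}
\|\bar g(t)-g(t)\|+\|\bar b(t)-b\|\\
\le C\big(\|X(0)-j(g_0)\|+\|\bar b(0)-b\|\big)e^{-at}
\end{multline}
for $t\ge0$. The constants $C,a>0$ are uniform for $g_0$ in a compact set. In particular, \eqref{observer} satisfies Assumption \ref{as:obs}.
\end{enumerate}
\end{theorem}
\begin{proof}
Given in the Appendix.
\end{proof}

The rank bound in part 2 holds at every observer state, so measurement noise cannot violate it.

\begin{remark}
No part of Assumption \ref{as:obs} can be dropped. Hybrid observers such as that of \cite{WaTa19} stay on the group by jumping. The unfiltered reconstruction of $g$ from $A$ stays on the group and violates (b). On $\SO(2)$ at rest, the angle estimate given by $\dot{\bar\theta}=1-\cos(\bar\theta-\theta)$ converges from every initial value, but not uniformly.
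\end{remark}

The next theorem bounds $c(G)$ and determines it for the common groups of low dimension.

\begin{theorem}\label{thm:values}
For every connected closed group $G\subset\GL(n)$:
\begin{enumerate}
\item $c(G)\le\min\big\{\lceil n/2\rceil,\ \lfloor\sqrt{1+\dim K}\rfloor\big\}$.
\item If $K$ is abelian, then $c(G)=0$ when every loop in $G$ is contractible in $\GL(n)$, and $c(G)=1$ otherwise.
\item If $K$ is nonabelian, then $c(G)\ge2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given in the Appendix.
\end{proof}

\begin{corollary}\label{cor:small}
We have $c(G)=1$ for $\SO(2)$, $\SE(2)$ and $\SL(2)$, and $c(G)=2$ for $\SO(3)$, $\SE(3)$, $\SL(3)$ and $\SO(4)$.
\end{corollary}
\begin{proof}
In the first list, $K$ is a circle of planar rotations, which is not contractible in $\GL(n)$. In the second, $K$ is nonabelian and $\dim K\le7$.
\end{proof}

\begin{remark}\label{rem:inverse}
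Corollary II.11 in the arXiv version of \cite{Ch19} states a global exponential bound for the estimate $F\bar A^{-1}$ of Observer II. This bound fails. Take $G=\SO(3)$, $F=I$, $\xi=b=0$, $A=g=\diag(-1,-1,1)$, $\bar A(0)=I$ and $\bar b(0)=0$. The solution is
\[
\bar A(t)=A+e^{-k_Pt}(I-A),\qquad \bar b(t)=0,
\]
and $\bar A(t)^{-1}$ blows up at $t=(\ln2)/k_P$. The convergence of $\bar A$ itself is not affected.

No redesign within Assumption \ref{as:obs} can keep $\bar A$ invertible unless $c(G)=0$. Indeed, $(\bar AF^{-1})^T$ estimates the trajectory $g^{-T}$ on the transposed group, which has the same invariant $c$.
\end{remark}

\subsection{Growth with the Dimension}
For even $n$, the solution in Remark \ref{rem:inverse} with $g=-I\in\SO(n)$ passes through the zero matrix. By Theorem \ref{thm:values}, at least half of this loss can be avoided. The next theorem shows that what remains is unbounded.

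\begin{theorem}\label{thm:growth}
For every $m$ there is an integer $k_0(m)$ with the following property. Let $k\ge k_0(m)$, and let $L$ be $\SO(k)$, $\Un(k)$ or the compact group $\Sp(k)$, acting in the standard way on the real vector space $\R^k$, $\mathbb C^k$ or $\mathbb H^k$. If $G$ contains $\{\diag(u,I_l)\mid u\in L\}$ for some $l\ge0$, then $c(G)\ge m$.

In particular, $c(\SO(n))$, $c(\SE(n))$ and $c(\SL(n))$ tend to infinity with $n$.
\end{theorem}
\begin{proof}
Given in the Appendix.
\end{proof}

\begin{corollary}\label{cor:distance}
Let $G=\SO(n)$ with $n\ge3$, put $c=c(G)$, and let Assumption \ref{as:motion} hold. Every observer satisfying Assumption \ref{as:obs} has
\[
\dist(\bar g(t,g_0),G)\ge\sqrt c
\]
for some $t$ and $g_0$. The map $P$ in Theorem \ref{thm:least} can be chosen so that
\[
\dist(P(X),G)\le\sqrt{\max\{c,4\}}\quad\text{for all }X.
\]
Thus the least worst-case distance is $\sqrt{c(\SO(n))}$ for all sufficiently large $n$, and it tends to infinity.
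\end{corollary}
\begin{proof}
If $v_1,\dots,v_c$ are orthonormal vectors in $\ker Y$ and $R\in G$, then $\|Y-R\|^2\ge\sum_i\|Rv_i\|^2=c$. This gives the lower bound.

Let $H$ be a null-homotopy of $G$ in $W_c$. By compactness, $\sigma_{n-c}(H)\ge\epsilon$ for some $\epsilon\in(0,1]$. Compose $H$ with the continuous map $Y\mapsto Y\varphi(Y^TY)$, where $\varphi(s)=1/\max\{\epsilon,\sqrt s\}$. This map fixes $G$ and preserves rank. Each value $Y$ of the new null-homotopy has $\sigma_1=\dots=\sigma_{n-c}=1$. Write $Y=R_1\diag(\sigma_1,\dots,\sigma_{n-1},\pm\sigma_n)R_2$ with $R_1,R_2\in G$. Then
\[
\|Y-R_1R_2\|^2\le(c-1)(1-\sigma_n)^2+(1+\sigma_n)^2.
\]
The right side is convex in $\sigma_n\in[0,1]$, so it is at most $\max\{c,4\}$. For compact $G$, the construction in the proof of Theorem \ref{thm:least} yields a map $P$ with values in the image of this null-homotopy. The last claim follows from Theorem \ref{thm:growth}.
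\end{proof}

\subsection{Other Embeddings}
The embedding of the group is a design choice. For $M\ge1$, let $G^{(M)}\subset\GL(Mn)$ consist of the matrices $\diag(g,\dots,g)$ with $g\in G$. The system \eqref{system} and its measurements carry over to $G^{(M)}$.

\begin{theorem}\label{thm:blocks}
For every $n$ there is an integer $M$ such that, for every connected closed $G\subset\GL(n)$,
\[
c(G^{(M)})=\begin{cases}0&\text{if $K$ is abelian},\\ 2&\text{otherwise}.\end{cases}
\]
No realization of $G$ as a closed matrix group has a smaller value.
\end{theorem}
\begin{proof}
Given in the Appendix.
\end{proof}

\begin{remark}
The estimates for $G^{(M)}$ need not be block diagonal, so they do not yield $n\times n$ estimates of corank at most two. There is thus no conflict with Theorem \ref{thm:growth}.
\end{remark}

\section{Example: An Optimal Observer on $\SE(3)$}\label{sec:example}
Let Assumption \ref{as:motion} hold on $\SE(3)$, and write
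\[
g=\begin{bmatrix}R&x\\0&1\end{bmatrix},\qquad R\in\SO(3),\quad x\in\R^3.
\]
Take any observer satisfying Assumption \ref{as:obs}, and restrict attention to $g_0=\diag(R_0,1)$. The upper left $3\times3$ block of the estimate then satisfies Assumption \ref{as:obs} for $\SO(3)$. By Theorem \ref{thm:least} and Corollary \ref{cor:small}, this block has rank at most one for some $R_0$ and $t$. At that moment its three columns lie on one line, so not even two of them can be used to build a frame. The distance of the estimate from $\SE(3)$ is then at least $\sqrt2$.

One formula attains both limits. For $Y\in\R^{3\times3}$ with $\det Y>0$, let
\[
\Pi(Y)=Y(Y^TY)^{-1/2},\qquad \alpha=\min\{1,2\sigma_3(Y)\},
\]
and put
\[
p(Y)=\alpha\,\Pi(Y)+(1-\alpha)I.
\]
Put $p(Y)=I$ when $\det Y\le0$. The map $p$ is continuous, because $\Pi$ is bounded and $\alpha$ tends to zero at singular matrices. Let $Z=F^{-1}\bar A$ be the estimate produced by Observer I of \cite{Ch19}, or by the observer of \cite{ShCh24}. Partition $Z$ like $g$, and report
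\begin{equation}\label{se3}
\bar g=\begin{bmatrix}p(Z_{11})&Z_{12}\\0&1\end{bmatrix}.
\end{equation}

If $\Pi(Y)$ rotates by the angle $\theta$, then $p(Y)$ fixes the axis. On the perpendicular plane it multiplies by $\mu=1-\alpha+\alpha e^{i\theta}$, and $|\mu|\le1$. Hence $p(Y)$ has rank at least one, and
\[
\dist(\bar g,\SE(3))\le\sqrt2\,(1-|\mu|)\le\sqrt2.
\]

It remains to check convergence. If $\|Y-R\|\le1/2$, then $\det Y>0$ and $\alpha=1$. In this case $p(Y)$ is the rotation nearest to $Y$, so $\|p(Y)-R\|\le2\|Y-R\|$. Otherwise $\|p(Y)-R\|\le2\sqrt2$, since $p(Y)$ is a convex combination of rotations and $\SO(3)$ has diameter $2\sqrt2$. In both cases,
\[
\|\bar g-g\|\le4\sqrt2\,\|Z-g\|.
\]
Thus \eqref{se3} converges globally at the exponential rate of the underlying observer, and the bias estimate is unchanged. Whenever $\|Z-g\|\le1/2$, the estimate lies on $\SE(3)$ and agrees with the projection used in \cite{Ch19}.

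\section{Conclusion}\label{sec:conclusion}
For bounded motions and observers satisfying Assumption \ref{as:obs}, the least worst-case loss of rank is $c(G)$, and exponential convergence and bias estimation do not increase it. The loss is two for spatial attitude and pose. It is unbounded along the standard matrix forms of $\SO(k)$, $\Un(k)$ and $\Sp(k)$. We have not determined its rate of growth: for $\SO(n)$ we know that it tends to infinity and is at most $\lceil n/2\rceil$. Whether it grows linearly is left open.

\appendix

We shall use the following \emph{product rule} twice. If each of finitely many maps into $\GL(n)$ can be deformed to the constant $I$ within $W_c$, then so can their pointwise product. To see this, deform one factor at a time. The other factors are invertible and do not affect the rank.

\subsection*{Proof of Theorem \ref{thm:least}}
\begin{proof}
1) Since $K$ is compact and $\gamma^{-1}$ is bounded, there is a time $T$ such that
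\[
\|g_0^{-1}\bar g(T,g_0)\gamma(T)^{-1}-I\|<1\quad\text{for all }g_0\in K.
\]
Follow the path $\bar g(t,g_0)\gamma(t)^{-1}$ for $0\le t\le T$, and then the segment from its end point to $g_0$. The segment consists of invertible matrices. If all the estimates had corank less than $c(G)$, this would be a null-homotopy of $K$ with coranks less than $c(K)$. That contradicts the definition of $c(K)$.

2) The group $j(G)$ is closed in $\SL(n+1)$, so it is a closed submanifold of $\R^{(n+1)\times(n+1)}$. A tubular neighborhood $\mathcal U$ provides a smooth map $r:\mathcal U\to G$ with $r(j(g))=g$. Let $\chi$ be a continuous function with values in $[0,1]$ that equals one near $j(G)$ and has support in $\mathcal U$. Let $H$ be a null-homotopy of $G$ in $W_{c(G)}$.

Define $P_0(X)=H(\chi(X),r(X))$ on $\mathcal U$, and let $P_0$ equal the constant $H(0,\cdot)$ elsewhere. Take $P=P_0$ if $G$ is compact. Otherwise take
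\[
P(X)=\frac{P_0(X)}{\max\{1,\ \|P_0(X)\|/(1+\|X\|)\}}.
\]
In both cases $P$ is continuous, takes values in $W_{c(G)}$, agrees with $r$ near $j(G)$, and grows at most linearly. Hence for each compact $Q\subset G$ there is a constant $\ell$ with
\begin{equation}\label{lip}
\|P(X)-g\|\le\ell\,\|X-j(g)\|\quad\text{for all $X$ and $g\in Q$}.
\end{equation}
Indeed, the smoothness of $r$ gives \eqref{lip} when $\|X-j(g)\|$ is below some positive threshold, and linear growth gives it above that threshold.

For $g_0$ in a compact set, the trajectories stay in one compact set $Q\subset G$, because $G$ is closed and $\gamma^{\pm1}$ is bounded. Moreover, $\dot J=J\,j_*\xi$ and $\|\xi\|\le\|j_*\xi\|\le\sqrt{n+1}\,\|\xi\|$. Theorem II.4 of \cite{Ch19} therefore applies to $j(G)$. It states that
\[
e(t)=\|X(t)-J(t)\|+\|j_*(\bar b(t)-b)\|
\]
satisfies $e(t)\le C'e(0)\exp(-at)$. The constants in its proof depend only on $n$, the gains, the bounds on velocity and bias, and the bounds on the singular values of $J$. Together with \eqref{lip}, this gives \eqref{ges}.
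\end{proof}

\subsection*{Proof of Theorem \ref{thm:values}}
\begin{proof}
We may assume that $G=K\subset\SO(n)$.

1) Let $D=\diag(1,2,\dots,n)$ and $H(s,g)=sg+(1-s)D$. The quadratic form
\[
v\mapsto s^2\|v\|^2-(1-s)^2\|Dv\|^2
\]
vanishes on $\ker H(s,g)$. It has at most one zero eigenvalue, so it is definite on a subspace of dimension $\lfloor n/2\rfloor$. That subspace meets the kernel only at zero. Hence $\corank H\le\lceil n/2\rceil$.

The matrices of corank exactly $r$ form a manifold $\Sigma_r$ of codimension $r^2$. If $r^2>1+\dim K$, the smooth map $(Y,s,g)\mapsto Y-H(s,g)$ on $\Sigma_r\times[0,1]\times K$ has an image of measure zero. Choose $Z$ outside all these images with $\|Z\|<1$. Then $H+Z$ has corank at most $\lfloor\sqrt{1+\dim K}\rfloor$. The segments from $g+Z$ to $g$, from $D+Z$ to $D$, and from $D$ to $I$ consist of invertible matrices. Adding them gives the required null-homotopy, with constant value $I$.

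2) An abelian $K$ is a product of circles. By part 1, each circle can be deformed to $I$ within $W_1$, so the product rule gives $c(K)\le1$. If every loop of $K$ is contractible in $\GL(n)$, the same rule gives $c(K)=0$. Conversely, a null-homotopy in $W_0$ contracts every loop.

3) A nonabelian compact connected group admits a nontrivial homomorphism $\rho:\SU(2)\to K$. Suppose that $c(K)\le1$. Then $\rho$, viewed as a map on $S^3$, extends to a map $\tilde\rho$ from the four-dimensional disk to $W_1$.

Form a real vector bundle $\mathcal E$ over $S^4$ by gluing the trivial bundles over the two hemispheres with $\rho$. The identity over one hemisphere and $\tilde\rho$ over the other define a bundle map $\phi:S^4\times\R^n\to\mathcal E$ of corank at most one everywhere.

Let $w_1,\dots,w_n$ be the weights of the complexification of $\rho$. Their sum is zero, so their second elementary symmetric function is $-\frac12\sum_iw_i^2$. For the standard representation of $\SU(2)$, with weights $\pm1$, this number is $-1$. Since $\mathcal E$ is associated with the Hopf bundle through $\rho$, the Chern class $c_2(\mathcal E_{\mathbb C})$ is $\frac12\sum_iw_i^2$ times a generator of $H^4(S^4;\mathbb Z)$. It is therefore nonzero.

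Over $S^4\times\mathbb{CP}^{n-1}$, the expression $(\phi z,\,z^Tz)$ defines a section of the bundle
\[
\big(\mathcal E_{\mathbb C}\otimes\mathcal O(1)\big)\oplus\mathcal O(2)
\]
of complex rank $n+1$. With $h=c_1(\mathcal O(1))$, its top Chern class is
\[
\big(h^n+c_2(\mathcal E_{\mathbb C})h^{n-2}\big)\cdot2h=2c_2(\mathcal E_{\mathbb C})h^{n-1}\ne0.
\]
The section thus vanishes somewhere, say at $z=u+iv\ne0$ with $u,v$ real. The equation $z^Tz=0$ makes $u$ and $v$ orthogonal and of equal nonzero length. Both lie in $\ker\phi$, which is a contradiction.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:growth}}
We use the following form of the Segal conjecture. \emph{If $\Lambda$ is a finite $2$-group and $\mathcal X$ is a finite genuine $\Lambda$-spectrum, then the map $\mathcal X^\Lambda\to\mathcal X^{h\Lambda}$ from fixed points to homotopy fixed points is a $2$-adic equivalence.} For the sphere spectrum this is Carlsson's theorem \cite{Ca84}; see \cite[Sec.~1]{BBLR14} for this formulation. The case of a finite spectrum follows by induction on cells. By the Wirthm\"uller isomorphism, the statement for an orbit $\Lambda/\Lambda'$ is the statement for the sphere and the subgroup $\Lambda'$.

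All representations below are real, orthogonal and finite-dimensional. We write $S^U$ for the one-point compactification of $U$, and $U^\Delta$ for the subspace fixed by a subgroup $\Delta$. In the following lemma, it is essential that $N$ does not depend on $Z$.

\begin{lemma}\label{lem:BU}
Let $U$ and $V$ be representations of a finite $2$-group $\Lambda$. Let $f:U\to V$ be an equivariant homogeneous quadratic map with $f^{-1}(0)=\{0\}$. Suppose that, for some subgroup $\Delta$, the stable homotopy class of the induced map $S^{U^\Delta}\to S^{V^\Delta}$ is not divisible by $4$. Then there is an integer $N$ with the following property.

Let $E$ be an $N$-connected $\Lambda$-space, $Z$ a representation, and $\Omega\subset U\oplus Z$ an invariant compact convex neighborhood of zero. Let $\Psi:E\times\Omega\to V\oplus Z$ be continuous and equivariant. Suppose that on $E\times\partial\Omega$ it is equivariantly homotopic, through maps without zeros, to
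\[
\Psi_0(x,u,w)=(f(u),w).
\]
Then $\Psi$ has a zero.
\end{lemma}

\begin{proof}
The map $f$ is proper, so it defines a class $[f]\in\pi_0(\mathcal X^\Lambda)$, where $\mathcal X$ is the finite $\Lambda$-spectrum $S^{V-U}$. Restriction of equivariant stable maps to $\Delta$-fixed points is additive, so $[f]$ is not divisible by $4$. Its image in $\pi_0(\mathcal X^\Lambda/4)$ is therefore nonzero. Here $/4$ denotes the cofiber of multiplication by $4$.

Let $E_N$ be the join of $N+1$ copies of $\Lambda$, a finite free $\Lambda$-complex of dimension $N$. By the Segal conjecture,
\[
\mathcal X^\Lambda/4\simeq\mathcal X^{h\Lambda}/4\simeq\operatorname*{holim}_N\ \operatorname{Map}(E_{N+},\mathcal X)^\Lambda/4.
\]
Each spectrum $\operatorname{Map}(E_{N+},\mathcal X)^\Lambda$ is built from finitely many spheres, one for each orbit of cells of $E_N$. The terms of the tower thus have finite homotopy groups, and the $\lim^1$ term in the Milnor sequence vanishes. It follows that, for some $N$, the map
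\begin{equation}\label{essential}
E_{N+}\wedge S^U\to S^V,\qquad(x,u)\mapsto f(u),
\end{equation}
is not equivariantly stably null-homotopic. Fix this $N$.

Since $E$ is $N$-connected, there is an equivariant map $E_N\to E$. We may therefore assume that $E=E_N$. Suppose that $\Psi$ has no zero. Inserting the given homotopy in a collar of $\partial\Omega$, we arrange that $\Psi=\Psi_0$ on $E_N\times\partial\Omega$. Extending by $\Psi_0$ outside $\Omega$ then gives an equivariant map
\[
E_{N+}\wedge S^{U\oplus Z}\to S^{V\oplus Z}.
\]
Linear interpolation on $E_N\times\Omega$ deforms it to the suspension of \eqref{essential} by $Z$. It also misses zero, so radial expansion deforms it equivariantly to the base point at infinity. This contradicts the choice of $N$.
\end{proof}

\begin{proof}[Proof of the theorem]
We may assume that $m\ge2$ is a power of two. Let $\K$ be $\R$, $\mathbb C$ or $\mathbb H$, according to $L$, so that $\R^n=\K^k\oplus\R^l$. All transposes and ranks below are those of real linear maps. A matrix $y\in\K^{m\times m}$ is regarded as a real linear map $\R^m\to\K^m$, so $y^Ty$ lies in the space $\operatorname{Sym}_m$ of real symmetric $m\times m$ matrices.

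\emph{Step 1: a model map that does not depend on $n$.}
Let $\Gamma\subset\operatorname O(m)$ be generated by the diagonal sign matrices and the cyclic shift of coordinates. Its order is $m2^m$, so it is a $2$-group. A matrix in $\K^{m\times m}$ that commutes with all sign matrices is diagonal. If it also commutes with the shift, it belongs to $\K I$.

Put $\Lambda=\Gamma\times\Gamma$ and
\[
U=\K\oplus\K^{m\times m},\qquad V=\K^{m\times m}\oplus\operatorname{Sym}_m.
\]
An element $(\alpha,\beta)\in\Lambda$ acts trivially on $\K$, by $y\mapsto\alpha y\beta^{-1}$ on $\K^{m\times m}$, and by $S\mapsto\beta S\beta^{-1}$ on $\operatorname{Sym}_m$. The quadratic map
\[
f(\lambda,y)=(\lambda y,\ y^Ty-|\lambda|^2I)
\]
is equivariant and vanishes only at zero.

Let $\Delta=\{(\alpha,\alpha)\mid\alpha\in\Gamma\}$. Then $U^\Delta=\K\oplus\K I$ and $V^\Delta=\K I\oplus\R I$, and $f$ restricts to
\[
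(\lambda,s)\mapsto(\lambda s,\ |s|^2-|\lambda|^2).
\]
Up to rescaling, this is the cone on the real, complex or quaternionic Hopf map. Its stable class is, respectively, $\pm2\in\pi_0^s=\mathbb Z$, the generator of $\pi_1^s=\mathbb Z/2$, or a generator of $\pi_3^s=\mathbb Z/24$. None of these is divisible by $4$.

Let $N$ be the largest of the integers given by Lemma \ref{lem:BU} in the three cases, and set $k_0(m)=N+m+1$. For $k\ge k_0(m)$, the Stiefel manifold
\[
E=\{x\in\R^{k\times m}\mid x^Tx=I\}
\]
is $N$-connected, since it is $(k-m-1)$-connected. Let $(\alpha,\beta)$ act on $E$ by $x\mapsto x\alpha^{-1}$.

\emph{Step 2: a family of matrices of small corank.}
Suppose that $c(G)<m$, and let $H$ be a null-homotopy of $G$ in $W_{m-1}$. For $x\in E$ and $\lambda\in\K$ with $|\lambda|=1$, the matrix
\[
g(x,\lambda)=\diag\big(I+(\lambda-1)xx^T,\ I_l\big)
\]
belongs to $G$. In the real case this uses that $m$ is even. For $|\lambda|\le1$, define
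\[
\Phi(x,\lambda)=H\big(|\lambda|,\ g(x,\lambda/|\lambda|)\big),
\]
with the constant value $H(0,\cdot)$ at $\lambda=0$. The map $\Phi$ is continuous because $L$ is compact. It has corank less than $m$ and depends on $x$ only through $xx^T$.

Let $\iota_x:\K^m\to\R^n$ be the isometric embedding $v\mapsto(xv,0)$. On $\K^m\oplus\R^n$, the map
\[
Q_x=\begin{bmatrix}0&\iota_x^T\\ \iota_x&I-\iota_x\iota_x^T\end{bmatrix}
\]
is the orthogonal involution that exchanges $\K^m$ with the image of $\iota_x$. Put
\[
\tilde\Phi(x,\lambda)=Q_x\diag\big(I,\Phi(x,\lambda)\big)Q_x.
\]
This matrix also has corank less than $m$, and
\begin{equation}\label{boundary}
\tilde\Phi(x,\lambda)=\diag(\lambda I,I)\quad\text{when }|\lambda|=1.
\end{equation}
With $\hat\alpha=\diag(\alpha,I)$, we have $Q_{x\alpha^{-1}}=\hat\alpha Q_x\hat\alpha^{-1}$. Hence
\begin{equation}\label{equivariance}
\tilde\Phi(x\alpha^{-1},\lambda)=\hat\alpha\,\tilde\Phi(x,\lambda)\,\hat\alpha^{-1}.
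\end{equation}

\emph{Step 3: the equations for a large kernel.}
Let $Z=\R^{n\times m}$, with $(\alpha,\beta)$ acting by $w\mapsto w\beta^{-1}$. Combine $y\in\K^{m\times m}$ and $w\in Z$ into a linear map $Y=(y,w):\R^m\to\K^m\oplus\R^n$. Set
\[
\Omega=\{(\lambda,Y)\mid|\lambda|\le1,\ \|Y\|^2\le m+1\}\subset U\oplus Z
\]
and
\[
\Psi(x,\lambda,Y)=\big(\tilde\Phi(x,\lambda)Y,\ Y^TY-I\big).
\]
After reordering the summands, $\Psi$ takes values in $V\oplus Z$. It is equivariant by \eqref{equivariance}. At a zero of $\Psi$, the columns of $Y$ would be $m$ orthonormal vectors in $\ker\tilde\Phi$. Therefore $\Psi$ has no zero.

On $E\times\partial\Omega$, interpolate linearly from $\Psi$ to
\[
\Psi_1=\big((\lambda y,w),\ y^Ty+w^Tw-|\lambda|^2I\big).
\]
Where $|\lambda|=1$, the two maps agree by \eqref{boundary}. Where $\|Y\|^2=m+1$, the last components of both have trace at least one. So this homotopy has no zero.

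Next, interpolate linearly from $\Psi_1$ to $\Psi_0$ by removing the term $w^Tw$. A zero would require $w=0$ and $f(\lambda,y)=0$, and hence $(\lambda,Y)=0\notin\partial\Omega$. Both homotopies are equivariant. Lemma \ref{lem:BU} now gives a zero of $\Psi$, a contradiction. Thus $c(G)\ge m$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:blocks}}
The idea of representing K-theory classes by line bundles on framed submanifolds goes back at least to Segal \cite{Se73}.

\begin{proof}
For a finite complex $S$, the complex K-group $\mathrm K^1(S)$ consists of the homotopy classes of maps $S\to\Un(N)$, up to padding with identity blocks. Its addition is given by the pointwise product. The Chern character identifies $\mathrm K^1(S)\otimes\mathbb Q$ with $H^{\rm odd}(S;\mathbb Q)$.

Call a map $\phi:S\to\Un(N)$ \emph{elementary} if $\phi-I$ has complex rank at most one everywhere. The pointwise inverse of an elementary map is elementary. The segment from an elementary map to $I$ has real corank at most two.

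For $r\ge0$, let $P_r=(\mathbb{CP}^1)^r$. The product $P_r\times\R$ embeds as an open subset of $\R^{2r+1}\subset S^{2r+1}$. This follows by induction from $S^2\times\R\cong\R^3\setminus\{0\}$. For $p\in P_r$, let $\Pi_p$ be the orthogonal projection of $(\mathbb C^2)^{\otimes r}$ onto the tensor product of the $r$ lines in $p$. These products form a line bundle $\mathcal L$ over $P_r$. Define an elementary map on $S^{2r+1}$ by
\[
\phi_r(p,t)=I+(e^{2\pi it}-1)\Pi_p\quad\text{on }P_r\times[0,1],
\]
and by $\phi_r=I$ elsewhere. Its class is the pullback, under the collapse $S^{2r+1}\to P_{r+}\wedge S^1$, of the product of $[\mathcal L]$ with a generator of $\mathrm K^1(S^1)$. Hence its Chern character has integral
\[
\pm\int_{P_r}e^{-(h_1+\dots+h_r)}=\pm1,
\]
where $h_1,\dots,h_r$ are the hyperplane classes of the factors.

By a theorem of Serre \cite[Ch.~V]{Se53}, every class in $H^{2r+1}(S;\mathbb Z)$ has a nonzero multiple that is the pullback of the generator under a map $S\to S^{2r+1}$. Composing such maps with $\phi_r$ shows that elementary maps span $\mathrm K^1(S)\otimes\mathbb Q$.

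Take $S=\Un(n)$. After clearing denominators and torsion, some positive multiple $q$ of the class of the identity map is a sum of elementary classes. So for some $N\ge n$, the map $u\mapsto\diag(u^q,I_{N-n})$ is homotopic in $\Un(N)$ to a product of elementary maps. The same is true of its $N$th power, also after further padding.

The map $u\mapsto\diag(u,\dots,u)$ with $qN$ blocks is homotopic in $\Un(qNn)$ to $u\mapsto\diag(u^{qN},I)$. Indeed, it is a product of $qN$ maps with one nontrivial block each, and conjugation by a path of unitary matrices moves any such block to the first position. By the product rule, this map can be deformed to $I$ through matrices of real corank at most two.

For $u\in\SO(n)$, the underlying real map consists of $M=2qN$ copies of $u$. Restricting to $K$ gives $c(G^{(M)})\le2$. If $K$ is nonabelian, part 3 of Theorem \ref{thm:values} gives the matching lower bound in every realization of $G$.

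Finally, let $K$ be abelian. If $n=1$, then $K$ is trivial and $c(G^{(M)})=0$. Otherwise $\pi_1(\SO(Mn))=\mathbb Z/2$, and each loop in $K^{(M)}$ represents an $M$-fold multiple in this group. Since $M$ is even, the loop is contractible. Part 2 of Theorem \ref{thm:values} gives $c(G^{(M)})=0$.
\end{proof}

\end{document}
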